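# The Complexity of Approximating Missing Answer Repairs for Semi-Positive Datalog

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comer and Tannen showed that, for each fixed semi-positive datalog program, exhaustive search finds in polynomial time a smallest update that puts a missing tuple into the answer. We show that, under standard hypotheses, exhaustive search is nearly optimal in the worst case, even among approximation algorithms. Fix a schema of maximum arity $r\ge2$, with $b$ symbols of that arity. The *width* $w$ of a program is its number of constants plus the largest number of variables in a rule. One function $B(w)=2^{(br^2+o(1))w^{r-1}}$, equal to $4\cdot16^w$ for a single binary relation, governs the problem. First, the largest minimum repair has size $B(w)^{1\pm o(1)}$. Second, in *data complexity*, approximation ratio $\rho$ is achievable in time $n^{O(w+B(w)^{1+o(1)}/\rho)}$. Under the Exponential Time Hypothesis, some programs of size polynomial in $w$ require the exponent $B(w)^{1-o(1)}/\rho$, although the exponent for evaluating them is independent of $w$. Third, in *combined complexity*, ratio $B(w)^{1+o(1)}$ is achievable in exponential time. Unless $\mathsf{EXP}=\mathsf{NEXP}$, ratio $B(w)^{1-\varepsilon}$ is not, for any $\varepsilon>0$, even for nonrecursive programs and the empty database.

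## 1 Introduction

Suppose that a tuple $\bar a$ is missing from the answer to a query $P$ on a database instance $\mathbf I$. A *repair* is a set of insertions and deletions after which $\bar a$ is an answer. Comer and Tannen [4] studied the complexity of finding a repair of minimum size. Their most general tractability result is that this takes polynomial time for every fixed program of semi-positive datalog, that is, datalog with inequalities and negated extensional atoms. Their algorithm tries every update up to a size that depends only on the program. When the program is part of the input, a similar search takes doubly exponential time.

We ask how much these searches can be improved if a repair of approximately minimum size is acceptable.

**Approximation and evaluation.** The minimum repair size is zero exactly when $\bar a$ is already an answer. Any approximation algorithm therefore evaluates the query, and inherits the lower bounds for evaluation. To isolate the difficulty of repairing, we give the algorithm enough time to evaluate: polynomial time in data complexity, and exponential time in combined complexity.

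**Width.** The *width* of a program is the number of its constants plus the largest number of variables in one of its rules. Fix a schema $\Sigma$ of maximum arity $r\ge 2$, and set

$$\tau(w)=\sum_{F\in\Sigma}\Big((w+1)^{\mathrm{arity}(F)}-w^{\mathrm{arity}(F)}\Big),\qquad B(w)=2^{r\tau(w)}.$$

There are $2^{\tau(w)}$ ways to relate a new element to $w$ given elements, and $B(w)$ counts the $r$-tuples of such ways. If $b$ symbols have arity $r$, then $\log_2B(w)=br^2w^{r-1}+O(w^{r-2})$. For directed graphs, $B(w)=4\cdot16^w$.

**Contributions.** Our results are summarized in Table 1. Whenever a repair exists, there is a *default repair* of size $w^{O(1)}B(w)$, which attaches a random-like structure to the database. This suggests a simple $\rho$-approximation: search through the updates that are smaller than this bound by a factor $\rho$, and return the default repair if none of them works. Our lower bounds show how little can be gained over this algorithm.

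| Quantity, at width at most $w$ | Upper bound | Lower bound | Hypothesis for the lower bound |
|---|---|---|---|
| Size of a minimum repair | $w^{O(1)}B(w)$ | $\Omega(B(w-c))$ | none |
| Combined complexity: ratio achievable in exponential time | $w^{O(1)}B(w)$ | $B(w)^{1-\varepsilon}$ for all $\varepsilon>0$ | $\mathsf{EXP}\ne\mathsf{NEXP}$ |
| Data complexity: exponent needed for ratio $\rho$ | $O(w+w^{O(1)}B(w)/\rho)$ | $\Omega(B(w-c)/\rho)$ | ETH |

*Table 1.* Worst-case bounds for semi-positive datalog over a fixed schema of maximum arity $r\ge2$. Here $c=3r+2$. We have $B(w-c)=B(w)^{1-O(1/w)}$, and $B(w-c)=\Omega(B(w))$ when $r=2$.

In combined complexity, we prove that it is $\mathsf{NEXP}$-hard to distinguish minimum repair size at most $B(w)^{\varepsilon}$ from minimum repair size at least $B(w)^{1-\varepsilon}$ (Theorem 4.1). The hard programs are nonrecursive and can be evaluated in polynomial time. A by-product is the $\mathsf{NEXP}$-completeness of the bounded repair problem, whose complexity is left open in [4].

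In data complexity, we construct programs $P_p$ with $p$ constants and boundedly many variables per rule. Under the Exponential Time Hypothesis (ETH), the best exponent for achieving ratio $\rho$ on $P_p$ is $\Theta(1+B(p)/\rho)$, simultaneously for all $\rho\geq 1$ (Theorem 5.1). Over directed graphs, $P_p$ has $O(p)$ symbols, yet under ETH a $2$-approximation takes time $n^{\Omega(16^p)}$. In contrast, for datalog without negation or inequalities, exponent $O(w^{r-1})$ suffices for an exact solution (Proposition 5.4).

**Related work.** Minimum insertions into conjunctive views were shown to be $\mathsf{NP}$-hard in combined complexity in [5]. The only approximation lower bound in [4] is a reduction from set cover, also in combined complexity. For semi-positive datalog, [4] places the bounded repair problem between $\mathsf{EXP}$ and $\mathsf{2EXP}$, and gives no lower bound on the exponent in data complexity. Missing answers are also studied as abduction in description logics [3]. The closest result there is Koopmann's [11]: size-restricted abduction with fresh individuals is $\mathsf{NEXP}$-complete for $\mathcal{EL}_\bot$. It concerns exact minimization, with the signature in the input.

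The default repair uses Fagin's extension axioms [6], together with a pebbling argument of the kind used for finite-variable logics [10].

Our lower bounds draw on work about minimum-weight satisfying assignments. Marx [12] creates arbitrary gaps for monotone circuits by hashing, and Guruswami, Lin, Ren and Zheng [7] derive ETH lower bounds from his reduction. Lemma 5.3 is a version of that reduction. The new step in Section 5 is to store a circuit in a database in which *every* fact may be edited, so that corrupting the circuit costs nearly as much as the default repair.

Umans [15] creates gaps by encoding a witness so that a small set contains few encodings. His verifier uses negation. Ours cannot, because a semi-positive program cannot detect the absence of an element. The test in Section 4 combines this idea with Marx's hashing and a list-size bound of Guruswami, Umans and Vadhan [8]. It also borrows two devices from proximity proofs: splitting a polynomial into even and odd parts [1], and singling out one member of a list by further evaluations [2].

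## 2 Preliminaries

**Basic notation and definitions.** We use the framework of [4]. The extensional schema $\Sigma$ is finite and fixed. Its symbols have positive arity, the maximum arity is $r\ge2$, and $R$ is a symbol of arity $r$. An *instance* is a finite set of facts over an infinite set of constants. We write $\mathrm{Facts}(D)$ for the set of all facts over $D$, and $\mathrm{adom}(\cdot)$ for the set of constants occurring in a program or instance.

The body of a *semi-positive* rule consists of extensional and intensional atoms, negated extensional atoms, equalities and inequalities. Bodies may contain constants. A *program* is a finite set of such rules with an answer predicate $\mathrm{ans}$. It is evaluated on $\mathbf I$ by least fixed point, with variables ranging over $\mathrm{adom}(P)\cup\mathrm{adom}(\mathbf I)$. We assume that programs have width at least $1$. Programs are preserved under extensions: if $\mathrm{adom}(P)\subseteq D$, then $P(\mathbf J\cap\mathrm{Facts}(D))\subseteq P(\mathbf J)$, because every derivation remains valid.

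An *update* $\mathsf U$ inserts finitely many facts into $\mathbf I$ and deletes others, giving $\mathbf I_{\mathsf U}$. Inserted facts may use fresh constants. The size $|\mathsf U|$ is the number of facts changed. The update is a *repair* for $\langle P,\mathbf I,\bar a\rangle$ if $\bar a\in P(\mathbf I_{\mathsf U})$. We write $\mathrm{opt}(P,\mathbf I,\bar a)$ for the minimum size of a repair, and omit $\bar a$ when $P$ is Boolean. The *bounded repair problem* asks whether $\mathrm{opt}\le k$, for $k$ given in binary.

**Complexity definitions.** The input size is $n$, and *exponential time* means $2^{\mathrm{poly}(n)}$. Algorithms are deterministic. A *$\rho$-approximation* returns a number between $\mathrm{opt}$ and $\rho\cdot\mathrm{opt}$, or correctly reports that no repair exists. Our algorithms also return a repair of that size. In data complexity, the multiplicative constant in a running time may depend on $P$ and $\rho$, but constants hidden in the exponent do not.

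We use two standard results. A Boolean circuit $C$ with $2\mu$ inputs describes a graph $G_C$ on $\{0,1\}^\mu$, in which distinct vertices $u,v$ are adjacent if $C(u,v)=1$ or $C(v,u)=1$.

**Theorem 2.1** ([13]). *Deciding whether $G_C$ is 3-colorable, given $C$, is $\mathsf{NEXP}$-complete.*

**Theorem 2.2** ([9]). *ETH implies that there is $\delta\in(0,1)$ such that 3-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\delta\nu})$.*

## 3 Bounding the Size of Repairs

**The default repair.** For a set $S$ of constants, exactly $\tau(|S|)$ extensional atoms over $S\cup\{x\}$ mention the variable $x$. A *type over $S$* is a set $T$ of such atoms. An element $d\notin S$ *realizes* $T$ in an instance if, among these atoms, exactly those in $T$ become facts of the instance when $d$ replaces $x$.

**Lemma 3.1.** *Given $w\ge1$, one can compute in time $2^{\mathrm{poly}(w)}$ an instance $\mathbf G$, with active domain $D$ of size $8w\tau(w)2^{\tau(w)}$, in which every type over every set of at most $w$ elements of $D$ is realized.*

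*Proof.* Write $\tau=\tau(w)\ge 2w+1$, and take a set $D$ of size $N=8w\tau2^\tau$. Include each fact over $D$ independently with probability $1/2$. There are at most $(N+1)^w2^\tau\le e^{5w\tau}$ pairs $(S,T)$. For a fixed pair, the events that different elements realize $T$ depend on disjoint sets of facts. Hence $T$ is unrealized with probability at most $(1-2^{-\tau})^{N-w}\le e^{-7w\tau}$. The expected number of unrealized pairs is therefore below $1$.

Now decide the facts one at a time, never increasing the conditional expectation. Each conditional probability is a product over $d\in D\setminus S$, so it can be computed exactly within the time bound. Finally, since $r\geq 2$, realizing all types over singletons makes every element of $D$ active. ∎

Set $B^+(w)=|\Sigma|\,(8w\tau(w))^r\,B(w)$, which is $w^{O(1)}B(w)$.

**Theorem 3.2.** *Given $\langle P,\mathbf I,\bar a\rangle$ with $P$ of width at most $w$, one can in time $2^{\mathrm{poly}(|P|)}\,\mathrm{poly}(n)$ either find a repair of size at most $B^+(w)$ or determine that no repair exists.*

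*Proof.* We may take $w$ to be the width of $P$. Let $A$ consist of $\mathrm{adom}(P)$ and the entries of $\bar a$. Suppose that a repair exists, so $\bar a\in P(\mathbf J)$ for some $\mathbf J$. Then $|A|\le w$.

Take $\mathbf G$ and $D$ from Lemma 3.1. Call an injection $g$ from a set of at most $w$ constants into $D$ *faithful* if $\alpha\in\mathbf J\Leftrightarrow g(\alpha)\in\mathbf G$ for every fact $\alpha$ over its domain. By Lemma 3.1, a faithful map on fewer than $w$ constants extends faithfully to any further constant. In particular, there is a faithful map on $A$. Rename $D$ so that this map is the identity and $D\setminus A$ avoids $\mathrm{adom}(\mathbf I)$.

We claim that if an intensional fact $S(\bar d)$ is derivable in $\mathbf J$, and $g$ is faithful, is defined on $\bar d$ and fixes $\mathrm{adom}(P)$, then $S(g(\bar d))$ is derivable in $\mathbf G$. We use induction on the derivation. Restrict $g$ to $\mathrm{adom}(P)$ and $\bar d$. Then extend it faithfully to all values used in the last rule application, which involves at most $w$ constants in total. The resulting map preserves the extensional literals, equalities and inequalities of the body. By induction it preserves the intensional atoms too. This proves the claim, and so $\bar a\in P(\mathbf G)$.

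Consider the update that makes $\mathbf I$ agree with $\mathbf G$ on $\mathrm{Facts}(D)$. It is a repair, by preservation under extensions, and its size is at most $|\Sigma||D|^r=B^+(w)$.

The algorithm reports that there is no repair if $|A|>w$. Otherwise it tries each injection of $A$ into $D$ and evaluates $P$ on the renamed copy of $\mathbf G$. Any success gives a repair as above. If all attempts fail, there is no repair. ∎

**Preliminary complexity observations.** Suppose that $P$ is fixed and has at most $v$ variables per rule. Up to renaming, an update of size at most $k$ needs only $rk$ fresh constants. Thus the search of [4, Section 5] finds a minimum repair, or determines that $\mathrm{opt}>k$, in time $n^{O(k+v)}$.

**Corollary 3.3.** *For programs of width $w$, the following hold.*

1. *In combined complexity, ratio $B^+(w)$ is achievable in exponential time.*
2. *In data complexity, every ratio $\rho\ge1$ is achievable in time $n^{O(w+B^+(w)/\rho)}$.*

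*Proof.* For (1), return the empty update if $\bar a\in P(\mathbf I)$, and otherwise apply Theorem 3.2. For (2), search up to size $\lfloor B^+(w)/\rho\rfloor$. If this fails, then $\mathrm{opt}>B^+(w)/\rho$, and we apply Theorem 3.2. ∎

**Labels.** Both lower bounds store bit strings in database elements. Fix constants $c_1,\dots,c_p$, called *anchors*, and set $\ell=\tau(p)$. Let $\alpha_1(x),\dots,\alpha_\ell(x)$ list the extensional atoms over $x$ and the anchors that mention $x$. The *label* of an element $d$ in an instance is the string of truth values of $\alpha_1(d),\dots,\alpha_\ell(d)$.

If $d$ is not an anchor, these $\ell$ *label facts* are distinct and contain no other non-anchor. Labels of non-anchors can therefore be prescribed independently. A fact containing two distinct non-anchors affects no label.

Our programs include rules defining a predicate $\mathrm{Act}$ for the active domain of the instance. We tacitly add $\mathrm{Act}(x)$ to every other rule, for each of its variables $x$. This makes all rules safe.

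**Lemma 3.4.** *Let $\beta_1,\dots,\beta_k$ be extensional atoms over a tuple $\bar x$ of variables and the anchors. The* pattern *of a tuple $\bar d$ of active elements is the string of truth values of $\beta_1(\bar d),\dots,\beta_k(\bar d)$.*

1. *For a Boolean circuit $C$ with $k$ inputs and fan-in two, $O(|C|)$ nonrecursive rules define the tuples whose patterns $C$ accepts.*
2. *Given a predicate $\Phi(\bar x,\bar z)$, $O(k)$ further nonrecursive rules define a predicate $\mathrm{All}(\bar z)$ that holds exactly when every string in $\{0,1\}^k$ is the pattern of some $\bar d$ with $\Phi(\bar d,\bar z)$.*

*Each rule has at most $3\,\mathrm{len}(\bar x)+\mathrm{len}(\bar z)$ variables.*

*Proof.* For (1), give each gate two predicates on $\bar x$, saying that its value is $1$ and that its value is $0$. At input gates use $\beta_j$ and $\neg\beta_j$. At other gates use one rule per row of the truth table.

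For (2), let $\mathrm{Same}_0(\bar x,\bar y)$ hold for all active tuples. Take the following rules, for $1\le j\le k$:

$$\begin{aligned}
\mathrm{Same}_j(\bar x,\bar y)&\leftarrow \mathrm{Same}_{j-1}(\bar x,\bar y),\ \beta_j(\bar x),\ \beta_j(\bar y)\\
\mathrm{Same}_j(\bar x,\bar y)&\leftarrow \mathrm{Same}_{j-1}(\bar x,\bar y),\ \neg\beta_j(\bar x),\ \neg\beta_j(\bar y)\\
T_k(\bar x,\bar z)&\leftarrow \mathrm{Same}_k(\bar x,\bar y),\ \Phi(\bar y,\bar z)\\
T_{j-1}(\bar x,\bar z)&\leftarrow \mathrm{Same}_{j-1}(\bar x,\bar y),\ \beta_j(\bar y),\ T_j(\bar y,\bar z),\\
&\qquad \mathrm{Same}_{j-1}(\bar x,\bar y'),\ \neg\beta_j(\bar y'),\ T_j(\bar y',\bar z)\\
\mathrm{All}(\bar z)&\leftarrow T_0(\bar x,\bar z).
\end{aligned}$$

By downward induction on $j$, the atom $T_j(\bar x,\bar z)$ holds exactly when every string that agrees with the pattern of $\bar x$ on the first $j$ bits is the pattern of some $\bar d$ with $\Phi(\bar d,\bar z)$. ∎

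## 4 Combined Complexity

We now show that the ratio in Corollary 3.3(1) is nearly optimal, unless $\mathsf{EXP}=\mathsf{NEXP}$.

**Theorem 4.1.** *Let $0<\varepsilon<1/2$. Given a satisfiable, Boolean, nonrecursive program $P$ of width $w$, it is $\mathsf{NEXP}$-hard to distinguish*

$$\mathrm{opt}(P,\emptyset)\le B(w)^{\varepsilon}\qquad\text{from}\qquad\mathrm{opt}(P,\emptyset)\ge B(w)^{1-\varepsilon}.$$

*This holds even when the number of variables per rule is bounded by a constant depending only on $\varepsilon$ and $\Sigma$.*

We first design a test on sets of strings that is positive in the set. A small set passes it if $G_C$ is 3-colorable, and otherwise only very large sets can pass. We then run the test on sets of labels, once for each coordinate of $R$.

**A positive test for colorability.** Let $G_C$ have $m=2^\mu$ vertices, where $\mu\ge1$. Choose integers $s\ge2$ and $\kappa$ such that $q=2^\kappa\ge\max(m^2,sm)$, and put

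$$t=8s,\qquad h=\lfloor q/(sm)\rfloor.$$

Let $\mathbb F$ be the field of order $q$, with its elements written as $\kappa$-bit strings. Circuits for its arithmetic can be constructed in time $\mathrm{poly}(\kappa)$, because an irreducible polynomial of degree $\kappa$ over $\mathbb F_2$ can be found deterministically in that time [14]. We regard vertices as field elements by padding them with zeros, and we designate three field elements as colors.

The *windows* of $f\in\mathbb F[Y]$ are the tuples

$$\big(f(y),f(\gamma y),\dots,f(\gamma^{s-1}y)\big)\in\mathbb F^s\qquad(y,\gamma\in\mathbb F).$$

The following bound is a form of an argument in [8]. A proof is in the appendix.

**Lemma 4.2.** *If $L\subseteq\mathbb F^s$ and $|L|<h^s$, then fewer than $q^s$ polynomials of degree less than $m$ have all their windows in $L$.*

We apply polynomials and field operations to tuples coordinatewise.

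**Lemma 4.3.** *If $W$ is a set of at most $q^{2s}$ polynomials of degree less than $m$, then there is $\bar u\in\mathbb F^t$ such that $f\mapsto f(\bar u)$ is injective on $W$.*

*Proof.* Two distinct members of $W$ agree on a uniformly random $\bar u$ with probability at most $(m/q)^t\le q^{-4s}$. There are fewer than $q^{4s}$ pairs. ∎

A *claim* is a pair $\pi=(\bar y,\bar b)\in\mathbb F^t\times\mathbb F^t$. A polynomial $f$ *satisfies* it if $f(\bar y)=\bar b$. Write $\mathrm{Split}(\pi,\pi_0,\pi_1)$ if the three claims have the form

$$\pi=(\bar y,\ \bar b_0+\bar y\,\bar b_1),\qquad\pi_0=(\bar y^2,\bar b_0),\qquad\pi_1=(\bar y^2,\bar b_1).$$

In that case, if $f_0$ satisfies $\pi_0$ and $f_1$ satisfies $\pi_1$, then $f_0(Y^2)+Yf_1(Y^2)$ satisfies $\pi$.

Given $L\subseteq\mathbb F^s$, we define predicates on pairs of claims. Let $A_0((\bar y,\bar b),(\bar y',\bar b'))$ say that all $2t$ entries of $\bar b$ and $\bar b'$ are equal. Write $\langle y,\gamma\rangle$ for $(y,\gamma y,\dots,\gamma^{t-1}y)$. For $1\le j\le\mu$, set

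$$\begin{aligned}
S_j(\pi,\pi')\ \equiv\ \exists\pi_0,\pi_1,\pi_0',\pi_1'\ \big[\,&\mathrm{Split}(\pi,\pi_0,\pi_1)\wedge\mathrm{Split}(\pi',\pi_0',\pi_1')\\
&\wedge A_{j-1}(\pi_0,\pi_0')\wedge A_{j-1}(\pi_1,\pi_1')\,\big],\\[4pt]
A_j(\pi,\pi')\ \equiv\ \forall\bar u\,\exists\bar v\ \big[\,&S_j((\bar u,\bar v),\pi)\wedge S_j((\bar u,\bar v),\pi')\\
&\wedge\forall y,\gamma\ \exists\bar e\ \big(S_j((\bar u,\bar v),(\langle y,\gamma\rangle,\bar e))\wedge(e_1,\dots,e_s)\in L\big)\big].
\end{aligned}$$

Here $\bar u,\bar v,\bar e$ range over $\mathbb F^t$. Informally, $S_j$ assembles a polynomial from two halves, which squares the number of candidates. The claim $(\bar u,\bar v)$ singles out one candidate. Checking its windows then brings the number of candidates back down.

Let $\mathrm{Ok}(y,y',e,e')$ say that, if $y$ and $y'$ are adjacent vertices of $G_C$, then $e$ and $e'$ are distinct colors. We say that $L$ *passes* if

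$$\forall\bar u\,\exists\bar v\,\forall y,y'\,\exists e,e'\ \Big[A_\mu\Big((\bar u,\bar v),\big((y,y',\dots,y'),(e,e',\dots,e')\big)\Big)\wedge\mathrm{Ok}(y,y',e,e')\Big].$$

**Lemma 4.4.**

1. *If $G_C$ is 3-colorable, then there is $L_0\subseteq\mathbb F^s$ with $|L_0|\le q^3$ such that every $L\supseteq L_0$ passes.*
2. *If some $L$ with $|L|<h^s$ passes, then $G_C$ is 3-colorable.*

*Proof.* For (1), interpolate a proper coloring by a polynomial $f^*$ of degree less than $m$. Let $\mathcal F_\mu=\{f^*\}$. Let $\mathcal F_{j-1}$ consist of the parts $f_0,f_1$ of the polynomials $f_0(Y^2)+Yf_1(Y^2)$ in $\mathcal F_j$. Members of $\mathcal F_j$ have degree less than $2^j$. The sets $\mathcal F_1,\dots,\mathcal F_\mu$ have fewer than $m$ members in total. Let $L_0$ be the set of their windows, so that $|L_0|\le mq^2\le q^3$.

Let $L\supseteq L_0$. We show by induction that $A_j(\pi,\pi')$ holds whenever some $f\in\mathcal F_j$ satisfies both claims. For $j=0$ this holds because $f$ is constant. For $j\ge1$, the induction hypothesis for the two parts of $f$ shows that $S_j$ holds for any two claims that $f$ satisfies. The choices $\bar v=f(\bar u)$ and $\bar e=f(\langle y,\gamma\rangle)$ then establish $A_j(\pi,\pi')$. Finally, the choices $\bar v=f^*(\bar u)$, $e=f^*(y)$ and $e'=f^*(y')$ show that $L$ passes.

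For (2), let $X_0$ be the set of constant polynomials. For $1\le j\le\mu$, let $X_j$ be the set of polynomials of degree less than $2^j$ with all their windows in $L$. By Lemma 4.2, $|X_j|\le q^s$ for every $j$. We show by induction that

$$A_j(\pi,\pi')\ \Longrightarrow\ \text{some } f\in X_j\text{ satisfies both }\pi\text{ and }\pi'.\tag{$*$}$$

The case $j=0$ is immediate. For $j\ge1$, let

$$W_j=\{f_0(Y^2)+Yf_1(Y^2): f_0,f_1\in X_{j-1}\}.$$

This set has at most $q^{2s}$ members, all of degree less than $2^j$. By the induction hypothesis, whenever $S_j$ holds for two claims, some member of $W_j$ satisfies both.

Suppose that $A_j(\pi,\pi')$ holds. Choose $\bar u$ for $W_j$ by Lemma 4.3, and take the corresponding $\bar v$. The first conjunct gives a member $f$ of $W_j$ that satisfies $(\bar u,\bar v)$, and it is the only such member. Consequently $f$ satisfies *every* claim $\omega$ for which $S_j((\bar u,\bar v),\omega)$ holds. The first two conjuncts now show that $f$ satisfies $\pi$ and $\pi'$. The third shows that all windows of $f$ lie in $L$. Hence $f\in X_j$, which proves $(*)$.

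Now choose $\bar u$ for $X_\mu$ by Lemma 4.3, and take the $\bar v$ given by the fact that $L$ passes. By $(*)$, for all $y,y'$ there is $f\in X_\mu$ with $f(\bar u)=\bar v$ and $\mathrm{Ok}(y,y',f(y),f(y'))$. By the choice of $\bar u$, it is the same $f$ for all $y,y'$. This $f$ gives distinct colors to the endpoints of every edge. ∎

**Running the test on labels.** We next express the test by rules.

**Proposition 4.5.** *Given $C$, $s$ and $\kappa$ as above, and $p$ with $s\kappa<\ell=\tau(p)$, one can construct in time $\mathrm{poly}(|C|,p)$ a satisfiable, Boolean, nonrecursive program $P$ with $p$ constants and $O(s)$ variables per rule such that*

1. *if $G_C$ is 3-colorable, then $\mathrm{opt}(P,\emptyset)\le(r+2)\,\ell\,q^{3r}$;*
2. *otherwise, $\mathrm{opt}(P,\emptyset)\ge h^{rs}$.*

*Proof.* For an element $d$, let $\mathrm{val}(d)\in\mathbb F$ be the first $\kappa$ bits of its label, and let $\mathrm{word}(d)\in\mathbb F^s$ be the first $s\kappa$ bits. Call an instance *full* if every field element is the value of an active element.

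Suppose that a predicate $\Psi(\bar z,x)$ is given, with $\mathrm{len}(\bar z)<r$. Put $L(\bar z)=\{\mathrm{word}(d):\Psi(\bar z,d)\}$. For each subformula $\varphi(\bar y)$ of the definitions of $A_j$, $S_j$ and passing, we define a predicate $\varphi^*(\bar y,\bar z)$ as follows.

- Equality, $\mathrm{Split}$, $\mathrm{Ok}$, and the condition that a tuple equals $\langle y,\gamma\rangle$ have polynomial-size circuits. We apply Lemma 3.4(1) to the bits of the values. The tuple $\langle y,\gamma\rangle$ is itself introduced by existentially quantified variables.
- Membership of $(y_1,\dots,y_s)$ in $L$ becomes a rule whose body contains $\Psi(\bar z,x)$ and a test that $\mathrm{word}(x)=(\mathrm{val}(y_1),\dots,\mathrm{val}(y_s))$. This test also comes from Lemma 3.4(1).
- A conjunction or an existential quantifier takes one rule. An occurrence of $A_j$ or $S_j$ calls the predicate already defined for it.
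- A universal quantifier over one field variable uses Lemma 3.4(2), with the atoms $\alpha_1,\dots,\alpha_\kappa$.

These rules are nonrecursive, have polynomial total size, and use $O(s)$ variables each. Induction on subformulas gives two properties, for tuples of active elements. On every instance, $\varphi^*(\bar d,\bar z)$ implies that $\varphi(\mathrm{val}(\bar d))$ holds with $L=L(\bar z)$. On full instances, the converse also holds. In particular, we obtain a predicate $\mathrm{Pass}_\Psi(\bar z)$ that implies that $L(\bar z)$ passes, and is equivalent to this on full instances.

We apply the construction $r$ times:

$$\begin{aligned}
\Psi_r(x_1,\dots,x_r)&\leftarrow R(x_1,\dots,x_r),\\
\Psi_{i-1}(x_1,\dots,x_{i-1})&\leftarrow\mathrm{Pass}_{\Psi_i}(x_1,\dots,x_{i-1})\qquad(1\le i\le r),\\
\mathrm{ans}&\leftarrow\Psi_0.
\end{aligned}$$

Using Lemma 3.4(2), we also derive $\mathrm{ans}$ if every $r$-tuple of labels occurs on some $R$-fact. This alternative makes $P$ satisfiable. It requires at least $2^{r\ell}\ge h^{rs}$ facts.

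Suppose that $G_C$ is not 3-colorable. By Lemma 4.4(2), in any instance, each tuple in $\Psi_{i-1}$ has at least $h^s$ extensions in $\Psi_i$. If $\Psi_0$ holds, there are therefore at least $h^{rs}$ facts in $R$. This proves (2).

Suppose that $G_C$ is 3-colorable, and take $L_0$ from Lemma 4.4(1). Create one fresh element of each value in $\mathbb F$. Create further disjoint sets $D_1,\dots,D_r$ of fresh elements, each with one element for every word in $L_0$. Set the last bit of all these labels to $1$. Then all these elements are active, and the instance is full. Insert $R(\bar d)$ for every $\bar d\in D_1\times\dots\times D_r$, which changes no label.

By downward induction, $\Psi_i$ contains $D_1\times\dots\times D_i$, so $\mathrm{ans}$ holds. The number of facts is at most $q^{3r}+(q+rq^3)\ell\le(r+2)\ell q^{3r}$. This proves (1). ∎

*Proof of Theorem 4.1.* We reduce from the problem in Theorem 2.1. By padding, we may assume that $|C|$ is sufficiently large in terms of $\varepsilon$ and $\Sigma$. Set

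$$s=\lceil4/\varepsilon\rceil,\qquad p=|C|^2,\qquad\ell=\tau(p),\qquad\kappa=\lfloor(\ell-1)/s\rfloor.$$

Since $\mu\le|C|\le\sqrt\ell$, we have $q\ge\max(m^2,sm)$. The program of Proposition 4.5 has width $w=p+O(s)$, so $\log_2B(w)=(1+o(1))r\ell$. If $G_C$ is 3-colorable, then

$$\log_2\mathrm{opt}\le3r\kappa+O(\log\ell)\le(3/s+o(1))\,r\ell\le\varepsilon\log_2B(w).$$

Otherwise,

$$\log_2\mathrm{opt}\ge rs(\kappa-\mu-\log_2s-1)=(1-o(1))\,r\ell\ge(1-\varepsilon)\log_2B(w).\qquad∎$$

**Corollary 4.6.** *Unless $\mathsf{EXP}=\mathsf{NEXP}$, no exponential-time algorithm achieves either of the following, even for nonrecursive programs and the empty instance:*

1. *ratio $B(w)^{1-\varepsilon}$, for a fixed $\varepsilon\in(0,1)$;*
2. *repairs whose size is bounded by a fixed quasi-polynomial function of $\mathrm{opt}$.*

*Proof.* For (1), apply Theorem 4.1 with $\varepsilon/3$. For (2), let the bound be $2^{O(\log^a\mathrm{opt})}$ for an integer $a\ge1$. Apply Proposition 4.5 with $\kappa=|C|^2$, $s=\kappa^a$ and $p=s\kappa$, for large $|C|$. In the colorable case $\log\mathrm{opt}=O(\kappa)$, so the repair returned has size $2^{O(\kappa^a)}$. In the other case every repair has size $2^{\Omega(\kappa^{a+1})}$. The algorithm thus decides an $\mathsf{NEXP}$-complete problem in exponential time. ∎

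Theorem 4.1 also shows that the bounded repair problem is $\mathsf{NEXP}$-hard. This problem lies in $\mathsf{NEXP}$: one can guess an update of exponential size, and evaluating a program of width $w$ on an instance of size $N$ takes time $(|P|N)^{O(w)}$, which is still exponential.

## 5 Data Complexity

We now show that, under ETH, the trade-off in Corollary 3.3(2) is nearly optimal. One program for each number of anchors gives the lower bound for all ratios at once.

**Theorem 5.1.** *For each $p\ge2$ there is a Boolean program $P_p$, with $p$ constants, at most $3r+2$ variables per rule and $O(\tau(p))$ symbols, such that the following hold.*

1. *We have $\mathrm{opt}(P_p,\emptyset)\ge B(p)/8^r$, and $\mathrm{opt}(P_p,\mathbf I)=O(B(p))$ for all $\mathbf I$.*
2. *For every $\rho\ge1$, ratio $\rho$ is achievable for $P_p$ in time $n^{O(1+B(p)/\rho)}$.*
3. *Assume ETH. If a $\rho$-approximation for $P_p$ runs in time $O(n^d)$, with $d\ge1$, then $d\cdot\rho=\Omega(B(p))$.*

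*The constants hidden in these size bounds and exponents are independent of $p$ and $\rho$.*

The program $P_p$ evaluates a monotone circuit stored in the database, and one insertion switches on one input. The difficulty is that a repair may also rewire the circuit or add gates. We prevent this by storing each wire once for each of $\Theta(B(p))$ label patterns, and letting the program check all the copies.

**The program.** Let $\ell=\tau(p)\ge5$. The *role* of an element is the number given by the first three bits of its label. Its *name* consists of the remaining $\ell-3$ bits. Set

$$H=2^{r(\ell-3)}=B(p)/8^r,\qquad K=H/(4r+1).$$

Let $\mathrm{Role}_i(x)$ say that $x$ has role $i$, and let $\mathrm{New}(x)$ say that $x$ differs from every anchor. Each takes one rule. With $\bar x=(x_1,\dots,x_r)$ and $1\le i\le4$, add the rules

$$\begin{aligned}
\mathrm{Link}(x,y)&\leftarrow R(x,y,\dots,y),\ x\ne y,\ \mathrm{New}(x),\ \mathrm{New}(y)\\
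\mathrm{Core}(\bar x)&\leftarrow R(\bar x),\ x_1\ne x_2,\ \mathrm{New}(x_1),\ \mathrm{New}(x_2),\ \mathrm{Role}_0(x_1),\dots,\mathrm{Role}_0(x_r)\\
\mathrm{Copy}_i(\bar x,u,v)&\leftarrow\mathrm{Core}(\bar x),\ \mathrm{Link}(x_1,y),\ \mathrm{Role}_i(y),\ \mathrm{Link}(u,y),\ u\ne x_1,\ \mathrm{Link}(y,v).
\end{aligned}$$

By Lemma 3.4(2), define $\mathrm{Wire}_i(u,v)$ to hold when each of the $H$ tuples of names belongs to some $\bar x$ with $\mathrm{Copy}_i(\bar x,u,v)$. The remaining rules are

$$\begin{aligned}
\mathrm{On}(v)&\leftarrow\mathrm{Wire}_3(v,v),\ R(v,\dots,v)\\
\mathrm{On}(v)&\leftarrow\mathrm{Wire}_1(u,v),\ \mathrm{On}(u),\ \mathrm{Wire}_2(u',v),\ \mathrm{On}(u')\\
\mathrm{ans}&\leftarrow\mathrm{Wire}_4(v,v),\ \mathrm{On}(v).
\end{aligned}$$

This program has the stated size and number of variables.

**Storing a circuit.** Let $C$ be a monotone circuit. Its AND gates have two arguments, and its OR gates have any number, possibly zero. Let $\mathrm{wt}(C)$ be the least number of true inputs in a satisfying assignment, or $\infty$ if there is none. Regard the gates as constants other than the anchors, and define four relations.

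- For an AND gate $v$ with arguments $u,u'$, put $(u,v)$ in $W_1$ and $(u',v)$ in $W_2$.
- For an OR gate $v$ and each of its arguments $u$, put $(u,v)$ in both $W_1$ and $W_2$.
- Put $(v,v)$ in $W_3$ if $v$ is an input, and in $W_4$ if $v$ is the output.

The instance $\mathbf I_C$ consists of one *gadget* for each $i$, each $(u,v)\in W_i$, and each tuple $(\lambda_1,\dots,\lambda_r)$ of names. The gadget has fresh *private* elements $x_1,\dots,x_r,y$. Its label facts give $x_j$ role $0$ and name $\lambda_j$, and give $y$ role $i$ and the all-zero name. It also has four *structural* facts:

$$R(x_1,\dots,x_r),\qquad R(x_1,y,\dots,y),\qquad R(u,y,\dots,y),\qquad R(y,v,\dots,v).$$

For fixed $p$, the number of facts in $\mathbf I_C$ is linear in the number of gates and wires of $C$.

**Lemma 5.2.** $\min(\mathrm{wt}(C),K)\le\mathrm{opt}(P_p,\mathbf I_C)\le\mathrm{wt}(C)$.

*Proof.* For the upper bound, take a satisfying assignment and insert $R(v,\dots,v)$ for each true input $v$. No private element changes its label, so $\mathrm{Wire}_i$ contains $W_i$ for every $i$. Hence $\mathrm{On}$ holds at every true gate, and $\mathrm{ans}$ holds.

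For the lower bound, let $\mathsf U$ be a repair with $|\mathsf U|<K$. We show that $\mathrm{Wire}_i\subseteq W_i$ in the repaired instance. Call a gadget *touched* if some fact changed by $\mathsf U$ mentions one of its private elements. At most $r|\mathsf U|$ gadgets are touched.

Suppose that $\mathrm{Wire}_i(u,v)$ holds. For each tuple of names, choose a witnessing application of the rule for $\mathrm{Copy}_i(\bar x,u,v)$. The $H$ resulting facts $R(\bar x)$ are distinct, because their tuples of names differ. Each contains two distinct non-anchors, so each is either inserted or structural. At most $|\mathsf U|$ are inserted, and at most $4r|\mathsf U|$ belong to touched gadgets. Since $(4r+1)|\mathsf U|<H$, one of them is a structural fact of an untouched gadget. Fix the corresponding rule application.

Let that gadget have private elements $\bar x',y'$ and represent $(u',v')\in W_{i'}$. The facts that mention its private elements are exactly as in $\mathbf I_C$. We follow the body of the rule.

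- Three of the gadget's structural facts contain $y'$, whose role is nonzero. Hence $\mathrm{Core}(\bar x)$ forces $\bar x=\bar x'$.
- The atom $\mathrm{Link}(x_1',y)$ allows only $y=y'$ or, when $r=2$, $y=x_2'$. Since $y$ has role $i\ne0$, we get $y=y'$ and $i=i'$.
- The atom $\mathrm{Link}(u,y')$ allows only $u=u'$ or $u=x_1'$, and the rule excludes the latter.
- The atom $\mathrm{Link}(y',v)$ forces $v=v'$.

Thus $(u,v)\in W_i$, as required.

Now make an input $v$ true when $R(v,\dots,v)$ is in the repaired instance. No such fact is in $\mathbf I_C$, so at most $|\mathsf U|$ inputs are true. By induction on derivations, $\mathrm{On}$ holds only at gates that are true under this assignment. Since $\mathrm{ans}$ holds, the output is true, and $\mathrm{wt}(C)\le|\mathsf U|$. ∎

**The trade-off.** The last ingredient is the following version of Marx's reduction [12]. We prove it in the appendix, since we need its precise running time.

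**Lemma 5.3.** *Fix an integer $k\ge1$ and a real $K\ge1$. From a graph with $\nu$ vertices one can construct a monotone circuit $C$ such that $\mathrm{wt}(C)\le k$ if the graph is 3-colorable, and $\mathrm{wt}(C)\ge K$ otherwise. The construction takes time $3^{\nu/k}\,\mathrm{poly}(\nu)$, where the polynomial depends on $k$ and $K$.*

*Proof of Theorem 5.1.* For (1), every instance satisfying $P_p$ derives a $\mathrm{Wire}_4$ fact, and so has at least $H$ facts.

Conversely, any instance can be repaired by adding the following structure on fresh elements. Take disjoint sets $D_1,\dots,D_r$, each containing one element of role $0$ for every name. Insert the $H$ facts $R(\bar x)$ with $\bar x\in D_1\times\dots\times D_r$. Take elements $y_3,y_4$ of roles $3$ and $4$, and one more element $v$. Link each element of $D_1\cup\{v\}$ to both $y_3$ and $y_4$, link these two to $v$, and insert $R(v,\dots,v)$. Then $\mathrm{Wire}_3(v,v)$, $\mathrm{Wire}_4(v,v)$ and $\mathrm{ans}$ hold. This takes $H+O(\ell2^\ell)$ insertions, which is $O(B(p))$ because $r\ge2$.

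For (2), argue as in Corollary 3.3(2), with this repair as the default. The number of variables per rule is bounded, so evaluation contributes only a constant to the exponent.

For (3), let $\delta$ be as in Theorem 2.2. We show that $d\rho\ge\delta K/4$. Put $k=\lceil K/\rho\rceil-1$, so that

$$\rho k<K\le\rho(k+1).$$

If $k=0$, then $d\rho\ge K$, and we are done. Otherwise, given a graph with $\nu$ vertices, construct $C$ by Lemma 5.3 and run the approximation on $\mathbf I_C$. By Lemma 5.2, its output is at most $\rho k<K$ if the graph is 3-colorable, and at least $K$ if it is not. This decides 3-colorability in time

$$3^{d\nu/k}\,\mathrm{poly}(\nu)=O(2^{2d\nu/k}).$$

Hence $2d/k>\delta$, and so $d>\delta k/2\ge\delta(k+1)/4\ge\delta K/(4\rho)$. Since $K=B(p)/(8^r(4r+1))$, this proves (3). ∎

The program $P_p$ has width at most $p+3r+2$, so Theorem 5.1 gives the first and third lower bounds in Table 1. For positive programs, the exponent is only logarithmic in $B(w)$.

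**Proposition 5.4.** *For a fixed program $P$ of width $w$ without negated atoms or inequalities, minimum repairs can be computed in time $n^{O(w^{r-1})}$.*

*Proof.* Let $A$ consist of $\mathrm{adom}(P)$ and the entries of $\bar a$, and let $\mathsf U$ be a minimum repair. Then $|A|\le w$, and $\mathsf U$ only inserts facts, by monotonicity. Form $\mathsf U'$ by keeping the insertions over $A$, discarding the others, and inserting all $\tau(|A|)$ facts over $A\cup\{z\}$ that mention a fresh constant $z$.

The map that fixes $A$ and sends every other constant to $z$ is a homomorphism from $\mathbf I_{\mathsf U}$ to $\mathbf I_{\mathsf U'}$. It preserves derivations, so $\mathsf U'$ is a repair. By minimality, $\mathsf U$ has at most $\tau(w)$ insertions outside $\mathrm{Facts}(A)$. The number of subsets of $\mathrm{Facts}(A)$ is bounded independently of $n$. It therefore suffices to test $O(n^{r\tau(w)})$ updates, each in time $n^{O(w)}$. ∎

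## 6 Concluding Remarks and Future Work

For semi-positive datalog over a fixed schema of maximum arity at least two, $B(w)$ determines the worst-case size of a minimum repair, up to a factor $B(w)^{o(1)}$. To the same precision, it determines the best ratio achievable in exponential time, unless $\mathsf{EXP}=\mathsf{NEXP}$. Under ETH, it also governs the trade-off between the ratio and the exponent in data complexity. Under these hypotheses, substantially better worst-case algorithms will have to exploit more about a program than its width. Cheap evaluation is not enough, since the hard programs of Theorems 4.1 and 5.1 have boundedly many variables per rule.

Two questions remain open. The programs of Theorem 5.1 are recursive, and we do not know whether nonrecursive programs exhibit the same trade-off for all ratios. In combined complexity, exhaustive search gives ratio $\rho$ in time $2^{\mathrm{poly}(n)(1+B(w)/\rho)}$. Theorem 4.1 addresses the exponential-time end of this range, and we have no matching lower bound across the rest of it.

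## A Appendix

This appendix proves the two lemmas adapted from earlier work. The first argument follows [8], and the second follows [12].

*Proof of Lemma 4.2.* There are $h^s>|L|$ monomials in $Z_0,\dots,Z_{s-1}$ with every exponent below $h$. Hence some nonzero linear combination $Q$ of them, with coefficients in $\mathbb F$, vanishes on $L$. Since $h\le q$, distinct monomials remain distinct under the substitution $Z_j=Z^{q^j}$. Thus

$$Q^*(Z)=Q(Z,Z^q,\dots,Z^{q^{s-1}})$$

is nonzero and has degree less than $q^s$.

Let $\gamma$ generate the multiplicative group of $\mathbb F$. Choose $\xi$ in the algebraic closure of $\mathbb F$ with $\xi^{q-1}=\gamma$. Then $\xi^{q^j}=\gamma^j\xi$ for all $j$. So $\xi$ has $q-1\ge m$ distinct conjugates over $\mathbb F$, and $f\mapsto f(\xi)$ is injective on polynomials of degree less than $m$.

Suppose that such a polynomial $f$ has all its windows in $L$. Then $Q(f(Y),f(\gamma Y),\dots,f(\gamma^{s-1}Y))$ vanishes on $\mathbb F$. Its degree is at most $s(h-1)(m-1)<q$, so it is the zero polynomial. Evaluating it at $\xi$, and using $f(\gamma^j\xi)=f(\xi)^{q^j}$, gives $Q^*(f(\xi))=0$. The lemma follows because $Q^*$ has fewer than $q^s$ roots. ∎

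*Proof of Lemma 5.3.* We may assume that the edge set $E$ is nonempty. Partition the vertices into $k$ groups of size at most $\lceil\nu/k\rceil$, and let $i(v)$ be the group of $v$. Number the 3-colorings of each group by nonnegative integers below $M=3^{\lceil\nu/k\rceil}$. The circuit has an input $z_{i,\sigma}$ for each group $i$ and each coloring $\sigma$ of that group.

Let $\Pi$ consist of the first $\lceil K^2\log_2M\rceil+1$ primes. They are bounded by a polynomial in $\nu$. For a vertex $v$, a color $\chi$, a prime $\theta\in\Pi$ and a residue $a$, let $D(v,\chi,\theta,a)$ be the disjunction of those $z_{i(v),\sigma}$ for which $\sigma\equiv a\pmod\theta$ and $\sigma$ gives $v$ the color $\chi$. Set

$$C=\bigwedge_{\theta\in\Pi}\ \bigvee_{\bar a\in\mathbb Z_\theta^k}\ \bigwedge_{uv\in E}\ \bigvee_{\chi\ne\chi'}\big(D(u,\chi,\theta,a_{i(u)})\wedge D(v,\chi',\theta,a_{i(v)})\big),$$

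with large conjunctions expanded into binary ones. For fixed $k$ and $K$, this takes time $M\cdot\mathrm{poly}(\nu)$.

Suppose that $\sigma_1,\dots,\sigma_k$ form a proper coloring. Then the $k$ inputs $z_{i,\sigma_i}$ satisfy $C$, as witnessed by $a_i=\sigma_i\bmod\theta$.

Conversely, suppose that a set of fewer than $K$ true inputs satisfies $C$. Consider the distinct numbers $\sigma$ occurring in these inputs. The product of their positive pairwise differences is at most $M^{K^2}$, so it has at most $K^2\log_2M$ prime factors. Hence these numbers are distinct modulo some $\theta\in\Pi$. Take a tuple $\bar a$ that witnesses the disjunction for this $\theta$. Each group $i$ has at most one true input $z_{i,\sigma}$ with $\sigma\equiv a_i\pmod\theta$. These inputs define a partial coloring that gives distinct colors to the two endpoints of every edge. So the graph is 3-colorable. ∎
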